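# Minimax Tracking Error of Accelerated Simultaneous Perturbation Stochastic Approximation Under Unknown-but-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

Abstract— **We study tracking of the minimizer of a drifting smooth strongly convex function from one noisy function value per time instant. Let $d$ be the dimension, $\mu$ the strong convexity constant, $\kappa$ the condition number, $c$ the gradient drift, $\sigma$ the level of unknown-but-bounded disturbances, and $\omega=c^2/\mu$. We prove that an accelerated version of Simultaneous Perturbation Stochastic Approximation (SPSA) has a steady-state error of order at most $d^2\kappa\omega+d\,\omega^{1/3}(\kappa\sigma)^{2/3}+\omega^{1/5}(\kappa d^2\sigma^2)^{2/5}$. If $\kappa$ is large, $d$ exceeds a fixed power of $\kappa$, and $\sigma\ge\omega d\sqrt\kappa$, we show that all three terms are necessary for every randomized algorithm. The first and third are sharp up to absolute constants, and the second up to a factor $\ln d$.**

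## I. INTRODUCTION

In many estimation and control problems the cost can be measured, but its gradient cannot. SPSA [2] and the related randomized methods of [3] build a search direction from at most two values along a random perturbation. Randomization also protects them against noise that is biased or dependent [4], [5].

If the cost changes while it is being measured, the main question is the steady-state error. A mean-square bound for non-accelerated SPSA is given in [4]. Dynamic regret with value feedback on bounded domains is studied in [6], [7], where the sharp dependence on the condition number $\kappa$ is not determined. For exact gradients, this dependence is studied in [8].

For a fixed function, Nesterov's scheme [9] with random directions halves the error in $O(d\sqrt\kappa)$ exact values [10]. A matching lower bound for deterministic methods in high dimension is proved in [11]. For noisy values, Rajaraman and Han [12] obtained lower bounds by hiding the signal in a tube around an unknown subspace. Smooth lower bounds and an accelerated batch method are given in [13].

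Acceleration was applied to tracking with gradient measurements in [14], and to SPSA by Erofeeva, Granichin, Tursunova, Sergeenko and Jiang [1]. The residual in the main theorem of [1] is defined by a recursion that contains the random iterates themselves. It therefore gives no a priori error level, and it does not display the roles of the dimension and the noise. Our contributions are the following:

- we prove an explicit finite-time bound for an accelerated SPSA, valid in every dimension, with contraction rate up to order $1/(d\sqrt\kappa)$ (Theorem 1);
- we prove lower bounds for all algorithms (Theorem 2). In high dimension they identify three regimes of the minimax tracking error, jointly in $d,\kappa,c,\sigma$. We know of no earlier characterization of this kind for tracking from function values.

Section II fixes notation and Section III states the problem. Section IV contains the algorithm and both theorems. Section V discusses their sharpness, and Section VI concludes. All proofs are in the Appendix.

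## II. PRELIMINARIES

Time is divided into blocks, and block $n$ consists of the instants $2n-1$ and $2n$. The $\sigma$-algebra $\mathcal F_{n-1}$ describes everything before block $n$, and $\mathbb E_{n-1}$ is the corresponding conditional expectation.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix, $\|X\|_2=(\mathbb E\|X\|_F^2)^{1/2}$. The letter $C$ denotes positive absolute constants, which may change from line to line.

## III. PROBLEM STATEMENT

### A. Non-stationary Mean-Risk Optimization

Let $f_t=f_{\xi_t}:\mathbb R^d\to\mathbb R$ be continuously differentiable functions driven by an uncontrolled sequence $\xi_t$. At time $t$ an algorithm chooses $x_t\in\mathbb R^d$, observes
$$y_t=f_t(x_t)+v_t,$$
and outputs an estimate $\hat\theta_t$. It may use all past observations and private randomness.

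For $t$ in block $n$, let $F_t=\mathbb E_{n-1}f_t$, and let $\theta_t$ minimize $F_t$. The tracking error and the initial error are
$$\mathcal E_t=\mathbb E[F_t(\hat\theta_t)-F_t(\theta_t)],\qquad \mathcal E_0=\mathbb E[F_1(\hat\theta_0)-F_1(\theta_1)]<\infty .$$

### B. Example

In range-based localization [1], the vector of target positions solves a linear system $Q\theta_t=D_t$. Take $f_t(x)=\frac12\|Qx-D_t\|^2$. The constants $\mu$ and $L$ below are then the extreme eigenvalues of $Q^TQ$, so poor sensor geometry makes $\kappa$ large. The drift is $c=\sup_t\|Q^T(D_{t+1}-D_t)\|$. If $|v_{2n}-v_{2n-1}|\le c_v$, one may take $\sigma=c_v+c^2/(2\mu)$.

## IV. MAIN RESULT

The following conditions hold for all $t$ and all $x\in\mathbb R^d$.

*Assumption 1.* $F_t$ is convex and $F_t(x)-F_t(\theta_t)\ge\frac\mu2\|x-\theta_t\|^2$, with $\mu>0$.

*Assumption 2.* $\nabla F_t$ is $L$-Lipschitz.

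*Assumption 3.* For some $c>0$:

a) $\|\nabla F_{t+1}(x)-\nabla F_t(x)\|\le c$;

b) $\mathbb E_{n-1}\|\nabla f_t(x)-\nabla F_t(x)\|^2\le c^2$ for $t$ in block $n$.

Put $\kappa=L/\mu$ and $\omega=c^2/\mu$.

### A. Accelerated SPSA for Tracking

Let $\Delta_n$ be uniform on the unit sphere. Choose $\alpha,\beta>0$, and set $h=\alpha/\sqrt{\mu L}$ and $z_0=\hat\theta_0$. For $n\ge1$,
$$\begin{cases}
\tilde x_n=(\hat\theta_{2n-2}+2\alpha z_{n-1})/(1+2\alpha),\\
x_{2n-1}=\tilde x_n-\beta\Delta_n,\quad x_{2n}=\tilde x_n+\beta\Delta_n,\\
g_n=d\,\Delta_n\,(y_{2n}-y_{2n-1})/(2\beta),\\
\hat\theta_{2n-1}=\hat\theta_{2n-2},\quad \hat\theta_{2n}=\tilde x_n-hg_n,\\
z_n=(1-\alpha)z_{n-1}+\alpha\tilde x_n-(4\alpha/\mu)g_n .
\end{cases}\tag{1}$$
This recursion has the structure of the algorithm in [1]. It differs by using spherical instead of Bernoulli perturbations, and constant gains.

### B. Convergence Analysis

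*Assumption 4.* The disturbance
$$\zeta_n=f_{2n}(\theta_{2n-1})-f_{2n-1}(\theta_{2n-1})+v_{2n}-v_{2n-1}$$
satisfies $\mathbb E\zeta_n^2\le\sigma^2$.

*Assumption 5.* $\Delta_n$ is independent of $(\mathcal F_{n-1},\xi_{2n-1},\xi_{2n},v_{2n}-v_{2n-1})$.

*Remark:* The noise need not be centered or independent over time. For deterministic $\xi_t$, our assumptions follow from those of [1] with $\sigma=b+c_v$ in the notation of that paper. For independent $\xi_t$ they follow with $\sigma=a\delta_f+b+c_v$, provided that Assumption 3 of [1] is read in the mean-square sense.

Define the time scales
$$T_1=d\sqrt\kappa,\quad T_2=\Big(\frac{d^{3/2}\kappa\sigma}{\omega}\Big)^{1/3},\quad T_3=\Big(\frac{d\sqrt\kappa\,\sigma}{\omega}\Big)^{2/5},\quad T_*=\max_iT_i .$$

**Theorem 1.** Let Assumptions 1–5 hold, $\alpha\le1/(120\,d\sqrt\kappa)$ and $\beta^2\ge560\,\alpha d^2c^2/\mu^2$. Then algorithm (1) satisfies, for all $t\ge1$,
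$$\mathcal E_t\le2\Big(1-\frac\alpha4\Big)^{\lfloor t/2\rfloor}\mathcal E_0+CB,\qquad
B=\frac{\omega}{\alpha^2}+L\beta^2(1+\alpha d\kappa)+\frac{\alpha d^2\sigma^2}{\mu\beta^2}.\tag{2}$$
In particular, take $\alpha=1/(120T_*)$ and
$$\beta^2=d\sigma\sqrt{\frac{\alpha}{\mu L(1+\alpha d\kappa)}}+\frac{560\,\alpha d^2c^2}{\mu^2}.\tag{3}$$
Then
$$\limsup_{t\to\infty}\mathcal E_t\le C\omega\,(T_1^2+T_2^2+T_3^2).\tag{4}$$

### C. Lower Bound

Let $\mathcal E^*=\inf\sup\limsup_t\mathcal E_t$. The infimum is over all algorithms. The supremum is over deterministic sequences $f_t=F_t$ of $\mu$-strongly convex functions and i.i.d. centered Gaussian noise, possibly zero, that satisfy Assumptions 2–4. Theorem 1 applies to this narrower class.

**Theorem 2.** There are absolute constants $C$ and $p$ such that, if $\kappa\ge C$, $d\ge\kappa^p$ and $\sigma\ge\omega d\sqrt\kappa$, then
$$\mathcal E^*\ge\frac{\omega}{C}\Big(T_1^2+\frac{T_2^2}{\ln d}+T_3^2\Big).\tag{5}$$

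Both (4) and (5) also hold for the criterion $\frac\mu2\mathbb E\|\hat\theta_t-\theta_t\|^2$.

## V. DISCUSSION

Put $s=\sigma/(\omega d^{3/2})$. Under the conditions of Theorem 2, the two theorems give the following regimes.

| Range | Error of algorithm (1) | Ratio of upper to lower bound |
|---|---|---|
| $s\le\sqrt\kappa$ | $d^2\kappa\,\omega$ | $O(1)$ |
| $\sqrt\kappa\le s\le\kappa^2$ | $d\,\omega^{1/3}(\kappa\sigma)^{2/3}$ | $O(\min\{\ln d,\kappa^{1/6}\})$ |
| $s\ge\kappa^2$ | $\omega^{1/5}(\kappa d^2\sigma^2)^{2/5}$ | $O(1)$ |

The factor $\kappa^{1/6}$ follows from the identity
$$T_2^6=\sqrt\kappa\,T_1T_3^5.\tag{6}$$

In the first regime the error is the lag of an accelerated method. In the third it is governed by measurement noise, and the exponents of $d$ and $c$ agree with the path-length regret lower bound of [7]. In the second, the non-quadratic part of the cost acts as additional noise. This regime is invisible when $\kappa$ is treated as a constant.

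Static lower bounds do not imply Theorem 2 by concatenating hard instances. Assumption 3 forbids any change in the Hessian of a globally quadratic cost. Even locally, installing curvature $L$ takes $\kappa$ times longer than moving the minimizer, and the algorithm keeps measuring in the meantime. Our constructions stay hard despite these extra measurements.

## VI. CONCLUSIONS

We have replaced the implicit bound of [1] by an explicit one and proved its minimax optimality in high dimension, up to a logarithm in one regime. We have not removed this logarithm or optimized the exponent $p$. Sharpness for $d<\kappa^p$ or $\sigma<\omega d\sqrt\kappa$ is not claimed. The tuning uses $\mu,L,c,\sigma$.

## APPENDIX

### A. Upper Bound

Fix a block $n$ and write $F=F_{2n-1}$, $\theta=\theta_{2n-1}$, $x=\tilde x_n$. Let $u$ be uniform in the unit ball, and put
$$\Phi(y)=\mathbb E_uF(y+\beta u)-F(\theta),\qquad G=\nabla\Phi(x).$$
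The function $\Phi$ is convex and $L$-smooth, and $0\le\Phi-(F-F(\theta))\le L\beta^2/2$. The next lemma uses the smoothing identity of [15] and, as in [16], concentration on the sphere.

**Lemma 1 (Gradient Estimate).** We have $\mathbb E_{n-1}g_n=G+e$ with $\|e\|\le c/2$, and
$$\mathbb E_{n-1}\|g_n\|^2\le12d\|G\|^2+48dL^2\beta^2+\frac{d^2\mathbb E_{n-1}\zeta_n^2}{\beta^2}+14d^2c^2\Big(1+\frac{\|x-\theta\|^2}{\beta^2}\Big).$$

*Proof of Lemma 1:* By Assumption 5 and the divergence theorem,
$$\mathbb E_{n-1}g_n=\tfrac12\mathbb E_u(\nabla F_{2n-1}+\nabla F_{2n})(x+\beta u).$$
This gives the first claim.

Write $y_{2n}-y_{2n-1}=D(\Delta_n)+\zeta_n+r$, where $D(\Delta)=F(x+\beta\Delta)-F(x-\beta\Delta)$ and
$$r=(f_{2n}-F)\big|_\theta^{x_{2n}}-(f_{2n-1}-F)\big|_\theta^{x_{2n-1}} .$$
Integrating gradients along the two segments and using Assumption 3 gives $\mathbb E_{n-1}r^2\le9c^2(\|x-\theta\|+\beta)^2$.

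The function $D$ is odd, and $\|\nabla D\|\le2\beta(\|G\|+2L\beta)$ on the unit ball. The Poincaré inequality on the sphere, whose constant is $1/(d-1)\le2/d$, gives
$$\mathbb E_{n-1}D^2\le16\beta^2(\|G\|^2+4L^2\beta^2)/d .$$
For $d=1$ this bound is immediate. It remains to use $(D+\zeta_n+r)^2\le3(D^2+\zeta_n^2+r^2)$. ∎

*Proof of Theorem 1:* Let $V_n(y,z)=\Phi(y)+\frac\mu4\|z-\theta\|^2$. Write $y=\hat\theta_{2n-2}$, $z=z_{n-1}$ and $w=(1-\alpha)z+\alpha x$.

By (1), $2\alpha(w-\theta)=2\alpha(x-\theta)+(1-\alpha)(x-y)$. Convexity then gives
$$-2\alpha\langle G,w-\theta\rangle\le(1-\alpha)\Phi(y)-(1+\alpha)\Phi(x)+\alpha L\beta^2 .$$
We also have
$$\Phi(\hat\theta_{2n})\le\Phi(x)-h\langle G,g_n\rangle+\tfrac{\alpha^2}{2\mu}\|g_n\|^2,$$
$$\tfrac\mu4\|z_n-\theta\|^2\le\tfrac{(1-\alpha)\mu}4\|z-\theta\|^2+\tfrac{\alpha\mu}4\|x-\theta\|^2-2\alpha\langle g_n,w-\theta\rangle+\tfrac{4\alpha^2}{\mu}\|g_n\|^2 .$$
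Combining these with $\Phi(x)\ge\frac\mu2\|x-\theta\|^2$, we obtain
$$\begin{aligned}\mathbb E_{n-1}V_n(\hat\theta_{2n},z_n)\le{}&(1-\alpha)V_n(y,z)-\tfrac{\alpha\mu}4\|x-\theta\|^2-h\|G\|^2+\alpha L\beta^2\\&-h\langle G,e\rangle-2\alpha\langle e,w-\theta\rangle+\tfrac{5\alpha^2}\mu\mathbb E_{n-1}\|g_n\|^2 .\end{aligned}$$

The two terms containing $e$ sum to at most
$$\tfrac h2\|G\|^2+\tfrac{\alpha\mu}8(\|z-\theta\|^2+\|x-\theta\|^2)+5\alpha\omega .$$
Insert Lemma 1 into the last term. By the conditions on $\alpha$ and $\beta$, the resulting coefficients of $\|G\|^2$ and $\|x-\theta\|^2$ are at most $h/2$ and $\alpha\mu/8$. Hence
$$\mathbb EV_n(\hat\theta_{2n},z_n)\le(1-\alpha/2)\,\mathbb EV_n(\hat\theta_{2n-2},z_{n-1})+C\alpha B.\tag{7}$$

Next let $t\in\{2n,2n+1\}$, and define $\Phi'$ and $V'$ with $F_t,\theta_t$ in place of $F,\theta$. The difference $F_t-F$ is $2c$-Lipschitz. Adding the two growth inequalities of Assumption 1 gives $\|\theta_t-\theta\|\le2c/\mu$. Since $F(\theta_t)\ge F(\theta)$, for every $y$ we have
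$$\Phi'(y)\le\Phi(y)+2c\,\mathbb E_u\|y+\beta u-\theta_t\|\le\Phi(y)+\sqrt{8\omega\Phi(y)}+4\omega .$$
Therefore, pointwise,
$$V'\le V_n+5\sqrt{\omega V_n}+5\omega\le(1+\alpha/4)V_n+30\omega/\alpha.\tag{8}$$

For $t=2n+1$ we have $V'=V_{n+1}$. Also $\mathbb EV_1(\hat\theta_0,z_0)\le\frac32\mathcal E_0+L\beta^2/2$. Thus (7) and (8) give
$$\mathbb EV_n(\hat\theta_{2n},z_n)\le\tfrac32(1-\alpha/4)^n\mathcal E_0+CB .$$
One more use of (8) proves (2).

With the choice (3), $B\le C(\omega/\alpha^2+d\sigma\sqrt{\alpha\kappa}+\alpha d^{3/2}\kappa\sigma)$. For $\alpha=1/(120T_*)$ each term is at most $C\omega T_*^2$, which proves (4). ∎

### B. Tools for the Lower Bound

Below, "w.h.p." means with probability that can be made arbitrarily close to one by enlarging the constants in Theorem 2. We fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Definition 1 (Hard Path).** Consider random functions $F_0,\dots,F_M$ with $F_t(0)=0$, where $M$ and $F_0$ are deterministic. They are observed with i.i.d. $N(0,\sigma_0^2)$ noise, $\sigma_0\le\sigma/2$. A realization is *admissible* if the functions are $\mu$-strongly convex and $L$-smooth, satisfy Assumption 3a, and have $c\|\theta_t\|\le\sigma/2$. The path is *$r$-hard* if, for every algorithm, with probability at least $1/2$ it is admissible and $\|\hat\theta_M-\theta_M\|\ge r$.

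**Lemma 2 (Repetition).** If an $r$-hard path exists, then $\mathcal E^*\ge\mu r^2/4$.

*Proof of Lemma 2:* Condition the path on admissibility, and traverse independent copies forth and back. Consecutive functions differ at $\theta_t$ by at most $c\|\theta_t\|\le\sigma/2$, so Assumption 4 holds.

For each copy, the earlier observations amount to private randomness. Hence the distance at its turning point is at least $r$ with probability at least $1/2$. By the reverse Fatou lemma, for some realization of the function sequence the conditional probabilities of these events have upper limit at least $1/2$. Strong convexity finishes the proof. ∎

**Lemma 3 (Localized Quadratic).** Let $0\preceq P\preceq I$, $R>0$ and $\tau=\ln(\|x\|/R)$. Put $\chi=1$ for $\tau\le0$, $\chi=\cos^2(\pi\tau/8)$ for $0\le\tau\le4$, and $\chi=0$ for $\tau\ge4$. For $\lambda\in[0,1]$ the function
$$\Psi_\lambda(x)=\tfrac12\|x\|^2-\tfrac\lambda2\chi\,x^TPx$$
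is convex and $3$-smooth, and $\|\partial_\lambda\nabla\Psi_\lambda\|\le CR$.

*Proof of Lemma 3:* The function $\frac12\chi x^TPx$ is $C^1$, with gradient bounded by $CR$. It suffices to show that its second derivative $H$ along a unit vector $v$ lies in $[-2,1]$ when $0<\tau<4$.

Let $n=x/\|x\|$ and $s=\langle n,v\rangle$, and let primes denote derivatives in $\tau$. Then
$$H=\chi v^TPv+2\chi's\,v^TPn+\tfrac12n^TPn\,[\chi'(1-2s^2)+\chi''s^2].$$
Thus $H\ge-\frac52|\chi'|-\frac12|\chi''|\ge-2$.

Put $a=1-v^TPv$. The Cauchy–Schwarz inequality for $I-P$ gives $|v^TPn-s|\le\sqrt a$. Since $\chi'\le0$,
$$H\le\chi(1-a)+2|\chi'|\sqrt a+\tfrac12\chi''_+\le\chi+\frac{\chi'^2}{\chi}+\tfrac12\chi''_+\le\chi+\frac{5\pi^2}{64}(1-\chi)\le1 .\qquad∎$$

Chebyshev polynomials are a standard tool in matrix query lower bounds; see [17]. We need an estimate that survives a long preliminary phase.

Let $U_0=1$, $U_1=x$ and $U_{i+1}=xU_i-U_{i-1}$. Let $W$ be a symmetric Gaussian $d\times d$ matrix with $\langle W,A\rangle\sim N(0,\nu\|A\|_F^2)$ for symmetric $A$, where $\nu=2/d$. Let $u_0$ be an independent uniform unit vector, and put $u_i=U_i(W)u_0$.

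**Lemma 4 (Chebyshev Vectors).** Let $k\ge24$, $d\ge2k^4$ and $\epsilon=k^Cd^{-1/4}$. A procedure makes $M\le k^4d$ adaptive exact measurements $\langle W,A\rangle$. It sees $u_0$ only after the first $N$ of them, where $M-N\le dk/12$, and it outputs $a$ with $\|a\|\le1$. Then:

a) $\|\langle u_i,u_j\rangle-\delta_{ij}\|_2\le\epsilon$ for $i,j\le2k$;

b) $\|\langle a,u_i\rangle\|_2\le2^{-k/2}+\epsilon$ for $k\le i\le2k$.

*Proof of Lemma 4:* The generating function $(1-zx+z^2)^{-1}$ and the resolvent identity give, for matrices $X,Y$,
$$U_i(X)-U_i(Y)=\sum_{j+l=i-1}U_j(X)(X-Y)U_l(Y).\tag{9}$$
For $i\le4k$ and $|x|\le\max(2,\|W\|)$,
$$|U_i(x)|\le\Lambda:=(4k+1)\exp\big(4k\sqrt{(\|W\|-2)_+}\big).$$
Since $\mathbb P(\|W\|>2+s)\le2e^{-ds^2/4}$ [18], each fixed moment of $\Lambda$ is at most $k^C$. By (9), the first two derivatives of $U_i=U_i(W)$ along any $A$ with $\|A\|_F=1$ have Frobenius norm at most $Ck^2\Lambda^3$.

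a) The pair $(W,u_0)$ is orthogonally equivalent to $(J,e_1)$, where $J$ is tridiagonal with diagonal entries $N(0,2/d)$ and $i$-th off-diagonal entry distributed as $\chi_{d-i}/\sqrt d$ [19]. For $i\le4k$, the number $\langle u_0,u_i\rangle$ depends only on the leading block of $J$ of size $4k+1$.

Use (9) to compare this block with the adjacency matrix $J_0$ of a path, for which $U_i(J_0)e_1=e_{i+1}$. This gives $\|\langle u_0,u_i\rangle\|_2\le k^Cd^{-1/2}$ for $1\le i\le4k$. The identity $U_iU_j=\sum_{l=0}^{\min(i,j)}U_{|i-j|+2l}$ proves a). By rotational invariance, we also get $\|\mathbb EU_i\|_F\le k^C$ for $1\le i\le4k$.

b) By Gram–Schmidt we may assume that the measurement matrices $A_s$ are orthonormal. Let $\gamma_s=\langle W,A_s\rangle$. In this proof, $\mathbb E_s$ conditions on the private randomness, $u_0$ and $\gamma_1,\dots,\gamma_s$.

Under $\mathbb E_s$, the component of $W$ orthogonal to $A_1,\dots,A_s$ keeps its original Gaussian law. For a polynomial $H$ of $W$, the Hermite expansion in $\gamma_s$ therefore gives
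$$\mathbb E_sH-\mathbb E_{s-1}H=\gamma_s\mathbb E_{s-1}\partial_{A_s}H+r_s,\qquad\mathbb E_{s-1}r_s=0,\quad\|r_s\|_2\le\nu\|\partial^2_{A_s}H\|_2.\tag{10}$$
Martingale increments are orthogonal and $M\nu\le2k^4$. Hence
$$\|\mathbb E_sU_j\|_2\le k^C\qquad(1\le j\le2k,\ s\le M).\tag{11}$$

For a vector martingale $X(s)$, $N\le s\le M$, define
$$(\mathcal JX)(s)=\sum_{N<t\le s}\gamma_tA_tX(t-1).$$
Any orthonormal basis of the symmetric matrices satisfies $\sum A^2=\frac{d+1}2I$. By Jensen's inequality,
$$\|(\mathcal JX)(M)\|_2^2\le\nu\,\mathbb E\sum_t\|A_tX(M)\|^2\le(1+1/d)\|X(M)\|_2^2.\tag{12}$$
Induction with $\|A_t\|\le1$ also gives
$$\|(\mathcal J^iu_0)(M)\|_2^2\le\nu^i\binom{M-N}{i}\le2^{-k}\qquad(i\ge k).\tag{13}$$

Let $X_i(s)=\mathbb E_su_i$ and $Y_i=X_i-\mathcal JX_{i-1}$ for $1\le i\le2k$. By (9), $\partial_Au_i=Au_{i-1}+\sum_{j=1}^{i-1}U_jAu_{i-1-j}$. So, by (10), $Y_i(M)$ consists of three kinds of terms.

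- The initial value $(\mathbb E_NU_i)u_0$. Its mean square is at most $k^C/d$ by (11), because $\mathbb E_NU_i$ is independent of $u_0$.
- The sum of the remainders $r_s$. Its mean square is at most $M\nu^2k^C\le k^C/d$.
- Fewer than $2k$ sums $\sum_s\gamma_s\mathbb E_{s-1}(U_jA_su_l)$ with $j\ge1$. By the inequalities of Jensen and Bessel, each has mean square at most $\nu\,\mathbb E\|\mathbb E_M(U_j\otimes u_l)\|_F^2$.

To bound the last quantity, split $U_j$ into its conditional mean and its fluctuation:
$$\|\mathbb E_M(U_j\otimes u_l)\|_F^2\le2\|\mathbb E_MU_j\|_F^2(\mathbb E_M\Lambda)^2+2\|\mathrm{Cov}_M(U_j)\|\,\mathbb E_M\Lambda^2 .$$
Here $\mathrm{Cov}_M(U_j)$ is the conditional covariance operator of the entries of $U_j$. The Gaussian Poincaré inequality bounds its norm by $\nu k^C\mathbb E_M\Lambda^6$. The first term has expectation at most $k^C\sqrt d$, by (11), the bound $\|\mathbb E_MU_j\|_F\le\sqrt d\,\mathbb E_M\Lambda$, and Cauchy–Schwarz. Thus $\|Y_i(M)\|_2\le k^Cd^{-1/4}$.

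Since $X_i=\mathcal J^iu_0+\sum_{j=1}^i\mathcal J^{i-j}Y_j$, the bounds (12) and (13) give $\|X_i(M)\|_2\le2^{-k/2}+k^Cd^{-1/4}$ for $k\le i\le2k$. Finally, the conditional Poincaré inequality gives $\|\langle a,u_i-X_i(M)\rangle\|_2^2\le\nu k^C$. ∎

**Lemma 5 (Hidden Kernel).** Let $W$ be an $m\times2m$ matrix with i.i.d. $N(0,1/(9m))$ entries. Let $a_1,\dots,a_K\in\mathbb R^{2m}$ be functions of data $\mathcal T$ with mutual information $I(W;\mathcal T)\le m^{7/4}$, and let $\epsilon\ge m^{-10}$. With probability at least $1-Cm^{-1/4}$ there is a subspace $S$ of dimension at most $m/2$ such that fewer than $\epsilon K$ indices violate
$$\mathrm{dist}(a_i,S)\le30\|Wa_i\|.$$

*Proof of Lemma 5:* Let $r=\lfloor m/2\rfloor$. Call an ordered $r$-tuple of indices bad if each of its vectors violates the inequality for the span of its predecessors. If no span of fewer than $r$ of the vectors can serve as $S$, then at least a fraction $\epsilon^r$ of all tuples are bad. Call the latter event $\mathcal A$.

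Suppose first that $W$ and $\mathcal T$ are independent. Condition on the action of $W$ on the predecessors. A violation then requires a standard Gaussian vector in $\mathbb R^m$ to fall into a given ball of radius $\sqrt m/10$. Bounding by density times volume, this has probability at most $(\sqrt e/10)^m\le4^{-m}$. By Markov's inequality, $\mathcal A$ has probability at most $(4^{-m}/\epsilon)^r\le e^{-m^2/4}$ for large $m$.

Under the true joint law, the data processing inequality now gives $\mathbb P(\mathcal A)\le4(I(W;\mathcal T)+\ln2)/m^2$. ∎

The next lemma shows that a smooth random function can act as noise. The rank argument in its proof is in the spirit of Vybíral's variant of the Schur product theorem [20].

**Lemma 6 (Masking Field).** Let $m$ be large, $\delta,\rho,\sigma_0>0$, and $r=2^{-q}\rho\ge\rho/m$ for an integer $q\ge0$. There is a smooth centered Gaussian field $\phi$ on $\mathbb R^m$ with the following properties.

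a) With probability at least $1-e^{-m/2}$, we have $\|\nabla^i\phi\|\le\delta L\rho^{2-i}$ for $i=0,1,2$ on the ball of radius $2\rho$.

b) Let $s_1,\dots,s_n\in\mathbb R^m$, $n\le m^2$, and let $K$ be the covariance matrix of the values $\phi(s_t)$. Let the rows $\bar x_t$ of a matrix $\bar X$ satisfy $\|\bar x_t\|\le60\rho$ and $\|\bar x_t-\bar x_{t'}\|\le30\|s_t-s_{t'}\|$. Then
$$\operatorname{tr}\bar X^T(K+\sigma_0^2I)^{-1}\bar X\le Cn\ln m\,\Big(\frac{m\ln m}{(\delta Lr)^2}+\frac{r^2}{\sigma_0^2}\Big).$$

*Proof of Lemma 6:* Let $Z_j$ be independent centered Gaussian fields with covariance $e^{-\|s-s'\|^2/4}$. Put
$$r_j=2^{-j}\rho,\qquad A_j=\frac{\delta L\,r^{1/2}r_j^{3/2}}{C_1\sqrt{m\ln m}},\qquad\phi(s)=\sum_{j=0}^qA_jZ_j(s/r_j).$$

a) For $i\le2$ and $\|v\|\le1$, the process $(s,v)\mapsto\partial_v^iZ_j(s)$ has variance at most $C$ and is $C$-Lipschitz in $L^2$. Dudley's entropy bound and Gaussian concentration [21] bound its modulus on $\|s\|\le2m$ by $C\sqrt{m\ln m}$, with probability at least $1-e^{-m}$. Since $\sum_j(r/r_j)^{1/2}\le C$, claim a) follows for a large absolute constant $C_1$.

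b) For vectors $a_1,\dots,a_n$ put $|a|_j^2=\sum_{t,t'}\langle a_t,a_{t'}\rangle e^{-\|s_t-s_{t'}\|^2/(4r_j^2)}$. The square root of the trace equals
$$\sup\Big\{\sum_t\langle a_t,\bar x_t\rangle:\ \sum_jA_j^2|a|_j^2+\sigma_0^2\sum_t\|a_t\|^2\le1\Big\}.\tag{14}$$

Let $p_t$ be the density of $N(s_t,r_j^2I)$. For scalar $a_t$, the operator $\sum_ta_t\sqrt{p_t}\otimes\sqrt{p_t}$ on $L^2(\mathbb R^m)$ has rank at most $n$ and Hilbert–Schmidt norm $|a|_j$. Its trace norm is thus at most $\sqrt n|a|_j$. Pairing it with multiplication by a sign function gives $\int|\sum_ta_tp_t|\le\sqrt n|a|_j$.

For vector $a_t$, apply this to their inner products with a standard Gaussian vector and average. This gives $\int\|\sum_ta_tp_t\|\le2\sqrt n|a|_j$. Hence, for any bounded vector function $g$ and $\gamma\sim N(0,I_m)$,
$$\sum_t\langle a_t,\mathbb Eg(s_t+r_j\gamma)\rangle\le2\sqrt n\,|a|_j\sup\|g\|.\tag{15}$$

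Define $g_0(s)=\bar x_{t'}$, where $s_{t'}$ is the point nearest to $s$. If $s=s_t+r_j\gamma$, then $\|s_{t'}-s_t\|^2\le2r_j\langle\gamma,s_{t'}-s_t\rangle$. Therefore
$$\|g_0(s_t+r_j\gamma)-\bar x_t\|\le60r_j\Gamma,\tag{16}$$
where $\Gamma$ is the largest modulus of at most $n$ standard normal variables. In particular, $\mathbb E(\Gamma-4\sqrt{\ln m})_+\le2m^{-6}$.

For $j\ge1$ let $g_j(s)=g_0(s)-\mathbb Eg_0(s+\sqrt3r_j\gamma)$. Since $r_{j-1}=2r_j$, telescoping gives
$$\sum_{j=0}^q\mathbb Eg_j(s_t+r_j\gamma)=\mathbb Eg_0(s_t+r\gamma).$$
Let $\tilde g_j$ be the projection of $g_j$ onto the ball of radius $720r_j\sqrt{\ln m}$. Then $\tilde g_0=g_0$. For $j\ge1$, (16) at the scales $r_j$ and $r_{j-1}$, together with Jensen's inequality, shows that the projection changes the $j$-th expectation by at most $r_j/m$. Consequently
$$\Big\|\bar x_t-\sum_j\mathbb E\tilde g_j(s_t+r_j\gamma)\Big\|\le Cr\sqrt{\ln m}.$$
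By (15), the supremum (14) is at most $C\sqrt{n\ln m}\,(\sum_jr_j/A_j+r/\sigma_0)$. Finally, $\sum_jr_j/A_j\le C\sqrt{m\ln m}/(\delta Lr)$. ∎

### C. Proof of Theorem 2

The hypothesis $\sigma\ge\omega T_1$ implies $\omega T_*\le\sigma$. By Lemma 2, it suffices to construct $cT/(C\mu)$-hard paths with $T$ of the orders $T_1$, $T_3$ and $T_2/\sqrt{\ln d}$.

**Part 1: the term $T_1$.** Put
$$k=\lfloor\sqrt\kappa/5\rfloor,\quad k_0=\lfloor k/24\rfloor,\quad T=\lfloor dk/24\rfloor,\quad R=cT/\mu,\quad\eta=k^{-2}.$$
Take $W$ and $u_i$ from Lemma 4. Define $\Psi_\lambda$ with radius $R$ and $P=(W+(2+\eta)I)/(4+2\eta)$. Consider, without noise,
$$F(x)=\frac\mu2\|x\|^2+(4+2\eta)\mu k^2\,\Psi_{\lambda_1}(x)-\lambda_2\langle b,x\rangle,\qquad b=\frac{\mu R}{2\sqrt k}\sum_{i<k_0}u_i .$$
First raise $\lambda_1$ linearly from $0$ to $1$ in $N=\lceil Ck^2T\rceil$ steps. Then raise $\lambda_2$ in the same way in $T$ steps.

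W.h.p. $0\preceq P\preceq I$ and $\|b\|\le\mu R$. In that case $\|\theta_t\|\le R$, and the path is admissible by Lemma 3, since $cR=\omega T\le\sigma/2$. The final minimizer $\theta$ solves
$$\mu k^2\big((2+2\eta)I-W\big)\theta=b.\tag{17}$$

Each of the first $N$ values can be computed from one linear measurement of $W$. Given $u_0$, the vector $b$ costs at most $k_0d$ measurements, and each later value costs one more. So Lemma 4 applies to $a=\bar\theta/R$, where $\bar\theta$ is the final estimate projected onto the ball of radius $R$. This projection does not increase the distance to $\theta$.

Let $\cosh\vartheta=1+\eta$, so that $1\le k\vartheta\le\sqrt2$. Put
$$p_i=\sinh((i+1)\vartheta)\,\psi(i/k),\qquad q_i=(2+2\eta)p_i-p_{i-1}-p_{i+1},\qquad v=\sum_{i\ge0}q_iu_i .$$
Then $q_i=0$ unless $k\le i\le2k$, and $|q_i|\le Ck^{-2}$. The recurrence for $U_i$ gives $v=((2+2\eta)I-W)\sum_ip_iu_i$. By (17) and Lemma 4a, w.h.p.
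$$\langle\theta,v\rangle=\frac{\langle b,\sum_ip_iu_i\rangle}{\mu k^2}\ge\frac{R}{Ck^{3/2}},\qquad\|v\|\le Ck^{-3/2}.$$
Lemma 4b gives $\|\langle\bar\theta,v\rangle\|_2\le CRk^{-1}(2^{-k/2}+\epsilon)$, which is negligible compared with $Rk^{-3/2}$. Thus $\|\bar\theta-\theta\|\ge R/C$ w.h.p.

**Part 2: the terms $T_3$ and $T_2$.** It is enough to treat two cases, where $\delta_0$ is a small absolute constant:

(i) $T_3\ge T_1$ and $T=\lfloor\delta_0T_3\rfloor$;

(ii) $T_2=T_*$ and $T=\lfloor\delta_0T_2/\sqrt{\ln d}\rfloor$. Here (6) gives $T\le d\kappa$.

We use the hidden tube idea of [12]. Many tubes are installed slowly, and then the minimizer is moved quickly into a random one.

*Step 1: construction.* Put $m=\lfloor d/3\rfloor$, $R=cT/(8\mu)$, $\rho=R/\sqrt\kappa$ and $\sigma_0=\sigma/2$. Write points as $(x,w)\in\mathbb R^{2m}\times\mathbb R^{d-2m}$. Let $\delta$ be a small absolute constant, fixed before $\delta_0$. Draw independently:

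- $W$ as in Lemma 5, and $J$ uniform on $\{1,\dots,m\}$;
- vectors $b_1,\dots,b_m\sim N(0,\tau^2I_{2m})$, where $\tau=\delta\mu R/\sqrt m$;
- fields $\phi_1,\dots,\phi_m$, defined next.

Let $r_*^2=\sigma\sqrt{m\ln m}/L$. In case (i), and also if $\rho\le r_*$, set $\phi_j=0$. Otherwise take $\phi_j$ from Lemma 6 with $r\in(r_*/2,r_*]$. This is allowed because $\rho^2/r_*^2\le T\le d\kappa$.

Define $\Psi_\lambda$ with radius $2R$ and $P=I-W^TW$, and let
$$F=\mu(\|x\|^2+\|w\|^2)+\tfrac L5\Psi_{\lambda_1}(x)-\lambda_2\,\Omega(x,w)-8\lambda_3\mu Rw_J,$$
$$\Omega=\sum_{j=1}^m\psi\Big(\frac{\|w-4Re_j\|}R\Big)\,\psi\Big(\frac{\|x\|}R\Big)\,\psi\Big(\frac{\|Wx\|^2}{\rho^2}\Big)\big(\langle b_j,x\rangle+\phi_j(Wx)\big).$$
The summands have disjoint supports in $w$. Raise $\lambda_1,\lambda_2,\lambda_3$ linearly from $0$ to $1$, one after another. The first two take $\lceil C\kappa T\rceil$ steps each, and the third takes $T$ steps. The total length is $M\le C\kappa T$.

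*Step 2: admissibility.* W.h.p. $\|W\|\le1$ [18], all $\|b_j\|\le2\delta\mu R$, and all $\phi_j$ satisfy the bounds of Lemma 6a. As a function of $(x/R,w/R,Wx/\rho)$, $\Omega$ and its first two derivatives are then bounded by $C\delta\mu R^2$. So $\|\nabla\Omega\|\le CLR$, and the second derivative of $\Omega$ along $(u,u')$ has modulus at most
$$C\delta(\mu\|u\|^2+\mu\|u'\|^2+L\|Wu\|^2).$$

On the support of $\Omega$ we have $\Psi_1=\frac12\|Wx\|^2$. For small $\delta$, Lemma 3 therefore shows that all functions of the path are $\mu$-strongly convex and $L$-smooth, and that Assumption 3a holds. Moreover $F(0)=0$ and $\|\nabla F(0)\|\le8\mu R$, so $c\|\theta_t\|\le\omega T\le\sigma/2$. The path is admissible.

Compare the final minimizer $(x^*,w^*)$ with the point $(0,4Re_J)$. This gives
$$\mu\|x^*\|^2+\mu\|w^*-4Re_J\|^2+\tfrac L5\Psi_1(x^*)\le C\delta\mu R^2 .$$
Hence all cutoffs in the $J$-th summand equal one near $(x^*,w^*)$. Stationarity in $x$ then yields
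$$2\mu x^*-b_J\perp\ker W.\tag{18}$$

*Step 3: information about $W$.* In this step we condition on $J$ and on values of all $b_j,\phi_j$ that satisfy the bounds of Step 2. Let $\mathcal T$ consist of the private randomness and the $M$ observations. We claim that $I(W;\mathcal T)\le m^{7/4}$.

We use the chain rule and the Gaussian maximum entropy bound. By this bound, an observation contributes at most $\frac12\ln(1+D/\sigma_0^2)$ if its noiseless value can be predicted from the past with mean-square error $D$.

In case (ii), the part of $F$ that depends on $W$ has $L^2$ norm at most $CLR^2\le C\kappa T\sigma$ at any query. So $I(W;\mathcal T)\le CM\ln d\le C\kappa^2d\ln d$.

In case (i), put $\Lambda=(2e^4R)^2$, $Z_t=x_tx_t^T\mathbf 1\{\|x_t\|^2\le\Lambda\}$ and $Q=W^TW$. The $t$-th value is a known $L$-Lipschitz function of $q_t=\langle Q,Z_t\rangle$. Add to the data the observations $y_t'=Lq_t+v_t'$, with fresh $N(0,\sigma_0^2)$ noise. This can only increase the information.

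Predict $q_t$ by the least mean squares rule [22], with a parameter $\gamma\in(0,1]$:
$$\hat q_t=\langle Q_t,Z_t\rangle,\qquad Q_1=0,\qquad Q_{t+1}=Q_t+\gamma\Lambda^{-2}(y'_t/L-\hat q_t)Z_t .$$
Expanding the square gives
$$\|Q_{t+1}-Q\|_2^2\le\|Q_t-Q\|_2^2-\gamma\Lambda^{-2}\|q_t-\hat q_t\|_2^2+\gamma^2\sigma_0^2/(\Lambda L)^2 .$$
Summing over $t$, we get
$$\sum_t\frac{L^2\|q_t-\hat q_t\|_2^2}{\sigma_0^2}\le\frac A\gamma+\gamma M,\qquad A=\frac{L^2\Lambda^2\|Q\|_2^2}{\sigma_0^2}.$$
Take $\gamma=\min(1,\sqrt{A/M})$. By concavity and $\ln(1+u)\le\min(u,\sqrt u)$,
$$I(W;\mathcal T)\le M\ln\Big(1+\frac A{\gamma M}+\gamma\Big)\le2\sqrt{AM}\le C\kappa^2m^{3/2}.$$
The last inequality uses $\|Q\|_2^2\le Cm$, $\mu R^2=\omega T^2/64$ and $\omega^2T^5\le\kappa d^2\sigma^2$. In both cases the claim follows for large $p$.

Now apply Lemma 5. In case (i), use the vectors $x_t$ and $\epsilon=\kappa^{-2}$, which leaves at most $CT/\kappa$ exceptions. In case (ii), use all $x_t$ and all their differences, with $\epsilon=m^{-10}$, which leaves none. Let $\Pi$ be the orthogonal projection onto $\ker W\cap S^\perp$. Its rank is at least $m/2$, and $\|\Pi a\|\le30\|Wa\|$ for every non-exceptional vector $a$.

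*Step 4: information about $b_J$.* We return to the unconditioned model. Call a query active if the coefficient of $\langle b_J,x\rangle+\phi_J(Wx)$ in its value is nonzero. Active queries satisfy $\|x_t\|\le2R$ and $\|Wx_t\|\le2\rho$.

The index $J$ is independent of the queries in the first two stages, so on average at most $C\kappa T/m$ of those are active. Hence w.h.p. there are $n\le2T$ active queries in total.

Let $X$ have the active $x_t$ as rows, and let $K$ be the prior covariance matrix of $\phi_J$ at the points $Wx_t$. Condition on $W$, $J$, $\mathcal T$ and all $(b_j,\phi_j)$ with $j\ne J$. The likelihood of $(b_J,\phi_J)$ is that of a Gaussian linear model whose rows carry weights of modulus at most one. The posterior of $b_J$ is therefore Gaussian, with a covariance $\Sigma$ satisfying
$$\tau^{-2}I\preceq\Sigma^{-1}\preceq\tau^{-2}I+\mathcal I,\qquad\mathcal I=X^T(K+\sigma_0^2I)^{-1}X.\tag{19}$$

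In case (i), Step 3 gives w.h.p.
$$\operatorname{tr}(\Pi\mathcal I)\le C(T\rho^2+TR^2/\kappa)/\sigma^2\le CTR^2/(\kappa\sigma^2).$$
In case (ii), apply Lemma 6b with $s_t=Wx_t$ and $\bar x_t=\Pi x_t$. If $\rho\le r_*$, use $\|\Pi x_t\|\le60r_*$ instead. Either way, w.h.p.
$$\operatorname{tr}(\Pi\mathcal I)\le CT\,r_*^2\sigma^{-2}\ln m=CT\sqrt m\,(\ln m)^{3/2}/(L\sigma).$$
Substitute $R=cT/(8\mu)$ and the definitions of $T_3$ and $T_2$. For small $\delta_0$, both bounds are at most $m^2/(\mu R)^2\le m/\tau^2$.

*Step 5: conclusion.* For a unit vector $u$ we have $u^T\Sigma u\ge1/(u^T\Sigma^{-1}u)$. Sum this over an orthonormal basis of the range of $\Pi$. By (19) and Jensen's inequality, $\operatorname{tr}(\Pi\Sigma)\ge m\tau^2/6$.

Let $\hat x$ be the $x$-part of the final estimate, and put $Y=\Pi(b_J-2\mu\hat x)$. Under the posterior, $Y$ is Gaussian with covariance at most $\tau^2I$. Thus $\mathbb E\|Y\|^2\ge m\tau^2/6$ and $\operatorname{Var}\|Y\|^2\le4\tau^2\mathbb E\|Y\|^2$. Chebyshev's inequality gives $\|Y\|^2\ge m\tau^2/12$ with posterior probability at least $1-96/m$.

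Together with (18), this shows that w.h.p. the path is admissible and $\|\hat x-x^*\|\ge\delta R/7$. Lemma 2 completes the proof. ∎
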